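\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Es}{\mathsf{E}_{\mathrm{step}}}
\newcommand{\Er}{\mathsf{E}_{\mathrm{ramp}}}

\begin{document}

\title{The Price of Finite Experiments in\\ Model-Free Practical Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharf, Koch, Zelazo and Allg\"ower use three steady-state experiments per passive agent to find a coupling gain that brings the limit of a network within $\varepsilon$ of a formation. For proportional coupling, their gain has order $\varepsilon^{-2}$. We determine the gain required when the tolerance must hold throughout a time interval $[1,H]$, while transients can be observed only for unit time and in a bounded output range. Data are noise-free and all runs start from rest. The true agents are first-order vehicles with strictly increasing drag on a fixed connected graph, but the designer knows only their steady-state relations and that they are incrementally passive. For $H\ge2$ and small $\varepsilon$, the least certifiable gain in the high-gain range is $\Theta(H/\varepsilon+\log^2\!H/\varepsilon^2)$, although the vehicles themselves need only $O(1/\varepsilon)$. Ramping up the reference changes the answer to $\Theta(H/\varepsilon)$ for large $H$. Both orders are attained with two finite experiments per agent and one trial run of the network. Under equilibrium-independent passivity alone, no gain can be certified for large $H$ and small $\varepsilon$.
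\end{abstract}

\section{Introduction}
Strong diffusive coupling is a standard way to hold dissimilar agents close to a formation. When models are available, a sufficient gain can be computed from them \cite{Montenbruck2015,Kim2016,Ardelean2026}. When they are not, passivity \cite{Arcak2007,Burger2014} supplies stability, and the gain has to come from data.

This approach was developed by Sharf, Koch, Zelazo and Allg\"ower \cite{Sharf2022} for maximal equilibrium-independent passive (MEIP) agents. They measure three steady states of each agent and obtain a gain which, for proportional controllers, is a multiple of $\varepsilon^{-2}$. Both the data and the guarantee are limits as time tends to infinity, and the decision to stop an experiment is left to convergence tests or engineering judgment \cite[Remark~5]{Sharf2022}. The gain also looks wasteful, since the vehicles in their case study need only order $\varepsilon^{-1}$. This raises two questions. What can be guaranteed at finite times by experiments that end? And can the exponent $2$ be lowered?

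Existing finite-data results rely on more structure. For linear systems, one trajectory verifies dissipativity over a horizon shorter than the record \cite{Romer2019}, and a bound on the lag permits infinite-horizon conclusions \cite{Koch2022}. Nonlinear methods typically use basis functions, kernels or bounds on derivatives \cite{Martin2023}; see \cite{Regulation2025} for a recent design based on incremental passivity. Funnel coupling enforces transient bounds without experiments \cite{Lee2023}, but its gain is not fixed in advance. Here the gain is fixed, and the designer has no bound on the order, time constants or Lipschitz constants of the agents.

We answer both questions for the vehicles of \cite{Sharf2022}, with general strictly increasing drag. Suppose that experiments start from rest, last one time unit and stay in a bounded output range, and that the tolerance must hold on $[1,H]$. We first show that MEIP alone yields no guarantee for large $H$. Under incremental passivity, we find the worst error compatible with the data up to constant factors. For a large gain $\alpha$ and $2\le H\le\alpha$, it is
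\[
\frac{H}{\alpha}+\frac{\log H}{\sqrt\alpha}.
\]
The exponent $2$ is thus optimal for this task already at $H=2$, even if the steady-state relations are known exactly. The second term is an echo of the instant at which the controller is switched on, and it disappears if the reference is ramped up. The lower bounds come from finite-dimensional agents that no allowed experiment distinguishes from the vehicles. The upper bounds come from an explicit certificate that is valid for arbitrary incrementally passive agents. We know of no earlier matching bounds of this kind.

Several ideas are borrowed. Quantifying over all systems consistent with the data is the informativity viewpoint of \cite{vanWaarde2020}. Our distance between states is an incremental form of the available storage of \cite{Willems1972}, and a related pseudometric is obtained from differential storage functions in \cite{Forni2013}. Comparing a trajectory with its own delay is a standard device for contraction semigroups \cite{Brezis1973}. The factor $\log H$ comes from the classical logarithmic singularity of the Hilbert transform of a step.

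\paragraph*{Notations}
The graph $\G$ is simple, undirected and connected, with $n\ge2$ vertices and incidence matrix $\E$. The Laplacian $L=\E\E^T$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$ besides zero. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\bar y$ for the mean of the entries of $y$. The difference of a quantity between two trajectories is denoted by $\Delta$. Inputs and outputs are extended by zero to negative times, and $\Delta_\tau y(t)=y(t)-y(t-\tau)$.

\section{Background: Diffusive Coupling and Passivity}
\subsection{Networks Started from Rest}
An \emph{agent} is a finite-dimensional SISO system $\dot x=f(x,u)$, $y=h(x,u)$, with $f,h$ locally Lipschitz, whose solutions exist for all $t\ge0$ under piecewise continuous inputs. It has a \emph{rest state} $x^0$ with $f(x^0,0)=0$, from which every run starts. Outputs are measured from their rest values, so $h(x^0,0)=0$.

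The desired formation is $\zeta^\star=\E^Tp$, where $\sum_ip_i=0$ and $p\ne0$. We label the agents so that $p_1=\max_ip_i>0$ and $p_2=\min_ip_i<0$, and we put $P=p_1-p_2$. Proportional coupling with uniform gain $\alpha$ gives the input and formation error
\begin{equation}\label{eq.loop}
u=-\alpha L\big(y-r(t)p\big),\qquad e=\E^Ty-\zeta^\star .
\end{equation}
The \emph{step start} $r\equiv1$ is the controller used in \cite{Sharf2022}. We also consider the \emph{ramp start} $r(t)=\min\{2t,1\}$. All networks are assumed well posed, meaning that \eqref{eq.loop} has a unique solution on $[0,\infty)$ and that its signals are continuous there.

For either start, $u=-\alpha\E e$ when $t\ge1/2$. Completing a square, and summing errors along a path from agent $1$ to agent $2$, gives respectively
\begin{equation}\label{eq.basic}
u^Ty\le\tfrac{\alpha}{4}\|\zeta^\star\|^2,\qquad |y_1-y_2-P|\le\sqrt n\,\|e\| .
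\end{equation}

\subsection{Equilibrium-Independent and Incremental Passivity}
The \emph{steady-state relation} of an agent consists of the input-output pairs of its forced equilibria. The agent is \emph{MEIP} if this relation is maximally monotone and the agent is passive with respect to each pair in it \cite{Burger2014}. We also use the following property, which compares arbitrary trajectories \cite{Pavlov2008,Sepulchre2022}.

\begin{defn}
An agent is \emph{incrementally passive} if any two trajectories from rest satisfy $\int_0^t\Delta u\,\Delta y\,ds\ge0$ for all $t\ge0$.
\end{defn}

Every passive linear system has this property.

\section{Problem Formulation}
Our true agents are the \emph{vehicles}
\begin{equation}\label{eq.vehicle}
\dot y_i=-F_i(y_i)+u_i,
\end{equation}
where $F_i$ is locally Lipschitz and strictly increasing, with $F_i(0)=0$. They are both MEIP and incrementally passive. The designer does not know that the agents have this form.

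We take the longest allowed experiment as the unit of time, and confine outputs during experiments to $[-R,R]$ for a fixed $R\ge3\|p\|_\infty$. From now on, $c$ and $C$ denote positive constants that may change between occurrences. These, and the constants $c_1,N,\alpha_0,H_0,\varepsilon_0$ below, depend only on $\G$, the $F_i$, $p$ and $R$. We enlarge $\alpha_0$ when needed.

\begin{lem}\label{lem.nominal}
The network \eqref{eq.loop}, \eqref{eq.vehicle} has the following properties.
\begin{itemize}
\item[i)] For either start, $\|y(t)\|_\infty\le2\|p\|_\infty$.
\item[ii)] The sum $\|u(t)\|+\|\dot y(t)\|$ is at most $C(1+\alpha\exp(-\alpha\lambda_2t))$ for the step start, and at most $C$ for the ramp start.
\item[iii)] For the step start, $\|\dot y(t)\|\le\sqrt nR/t$.
\item[iv)] There are $c_1\in(0,P/16]$ and $N\ge1$ such that, for the step start, $y_1(t)\ge c_1$ and $y_2(t)\le-c_1$ whenever $\alpha\ge\alpha_0$ and $t\ge N/\alpha$.
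\end{itemize}
\end{lem}

The proof is given in the appendix. By ii), the vehicles satisfy $\|e(t)\|\le C/\alpha$ for all $t\ge1$. The difficulty is to certify such a bound, since other agents produce the same data.

\begin{defn}
A \emph{twin} of a vehicle is an MEIP agent with the same steady-state relation and the following property. For every input and every $t\le1$ such that the vehicle's output stays in $[-R,R]$ on $[0,t]$, the two outputs coincide on $[0,t]$.
\end{defn}

Twins give the same results as the vehicles in any number of allowed experiments, whether these are adaptive, closed-loop or performed on the whole network. They also give the same steady-state data, which are the data used in \cite{Sharf2022}. A valid certificate must therefore cover every twin in the assumed class of agents. The class of all MEIP agents is too large for this.

\begin{exam}\label{ex.meip}
Fix $\alpha>0$, either start, and $H\ge1+12R/P$. For $K,\mu>0$, replace vehicles $1$ and $2$ by
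\begin{gather*}
\dot y_i=-F_i(y_i)+u_i-K\psi(q_i),\\
\dot q_i=y_i-w_i,\qquad \dot w_i=\mu K\psi(q_i),
\end{gather*}
where $\psi(q)=\operatorname{sign}(q)(|q|-R)_+$ and the rest state is zero. Each is a vehicle tied to a mass $1/\mu$ by a slack rope. In an allowed experiment $|q_i|\le R$, so the rope exerts no force. At an equilibrium with output $\mathrm y$ we have $\psi(q_i)=0$, $w_i=\mathrm y$ and $u_i=F_i(\mathrm y)$, and
\[
\tfrac12(y_i-\mathrm y)^2+\tfrac K2\psi(q_i)^2+\tfrac1{2\mu}(w_i-\mathrm y)^2
\]
is a storage function. These agents are thus twins.

Consider first $\mu=0$, so that $w_i\equiv0$. By \eqref{eq.basic}, $K\psi(q_i(H))^2\le\alpha\|\zeta^\star\|^2H/2$, so $|q_i(H)|\le2R$ for large $K$. Lemma~\ref{lem.nominal}(i) gives $|q_i(1)|\le R$. Hence $\int_1^H(y_1-y_2)\,dt\le6R$, and $y_1-y_2\le P/2$ at some time in $[1,H]$. By \eqref{eq.basic} and continuity in $\mu$, we get $\max_{[1,H]}\|e\|\ge P/(3\sqrt n)$ for small $\mu>0$. This bound does not depend on the gain.
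\end{exam}

We therefore give the designer more prior knowledge.

\begin{assump}\label{as.inc}
All agents are incrementally passive.
\end{assump}

\begin{prob}
Determine the supremum of $\max_{1\le t\le H}\|e(t)\|$ over all networks of twins that satisfy Assumption~\ref{as.inc}. We denote it by $\Es(\alpha,H)$ or $\Er(\alpha,H)$, according to the start.
\end{prob}

The main result solves this problem up to constant factors.

\begin{thm}\label{thm.main}
Fix $\G$, the vehicles \eqref{eq.vehicle}, $p\neq0$ and $R\ge3\|p\|_\infty$. Let $\alpha\ge\alpha_0$. For $2\le H\le\alpha$,
\[
c\Big(\frac H\alpha+\frac{\log H}{\sqrt\alpha}\Big)\le\Es(\alpha,H)\le C\Big(\frac H\alpha+\frac{\log H}{\sqrt\alpha}\Big).
\]
For $H_0\le H\le\alpha$,
\[
c\,H/\alpha\le\Er(\alpha,H)\le C\,H/\alpha .
\]
Both upper bounds hold for all $H\ge2$, and are certified by Algorithm~\ref{alg} below with a suitable fixed slope.
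\end{thm}

\begin{cor}\label{cor.gain}
Let $0<\varepsilon\le\varepsilon_0$. The infimum of the gains $\alpha\ge\alpha_0$ with $\Es(\alpha,H)\le\varepsilon$ is $\Theta(H/\varepsilon+\log^2\!H/\varepsilon^2)$, uniformly in $H\ge2$. For $\Er$ it is $\Theta(H/\varepsilon)$, uniformly in $H\ge H_0$.
\end{cor}
\begin{proof}
Take $\alpha_0\ge H_0\ge2$ and $\varepsilon_0<c$. Both suprema are nondecreasing in $H$. If $\alpha<H$, Theorem~\ref{thm.main} at horizon $\alpha$ thus shows that they are at least $c>\varepsilon$. If $\alpha\ge H$, solve the inequalities of the theorem for $\alpha$.
\end{proof}

Section~\ref{sec.upper} derives the certificate, Section~\ref{sec.lower} proves the lower bounds, and Section~\ref{sec.case} evaluates the certificate for the vehicles.

\section{Practical Formation Control\\ from Finite Experiments}\label{sec.upper}
In this section the agents are arbitrary, subject only to Assumption~\ref{as.inc}. We first show that the last sample of a finite experiment can stand in for a steady state. We then turn this fact into a test for gains.

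\subsection{Theory}
For two states $x,x'$ of one agent that are reachable from rest, define $d(x,x')\ge0$ by
\[
d(x,x')^2=\sup\Big\{-\int_0^t\Delta u\,\Delta y\,ds\Big\}.
\]
The supremum is over all $t\ge0$ and all pairs of trajectories starting at $x$ and $x'$.

\begin{lem}\label{lem.metric}
The function $d$ is a finite pseudometric. Along any two trajectories, and for $t_1\le t_2$,
\begin{equation}\label{eq.diss}
\Big[d\big(x(t),x'(t)\big)^2\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\Delta u\,\Delta y\,dt .
\end{equation}
\end{lem}
\begin{proof}
Concatenating inputs shows that the value of $d^2$ at $t_2$ is at most its value at $t_1$ plus the integral in \eqref{eq.diss}. Assumption~\ref{as.inc} says that $d(x^0,x^0)=0$. Any two reachable states can be reached in the same time by first waiting at rest, so $d$ is finite. Using the same input twice gives $d(x,x)=0$. Symmetry is clear.

For the triangle inequality, take trajectories $(u,y)$ from $x$ and $(u'',y'')$ from $x''$. For $\theta\in(0,1)$, drive $x'$ by $u'=(1-\theta)u+\theta u''$, and call the output $y'$. Then
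\begin{multline*}
(u-u'')(y-y'')\\=\frac{(u-u')(y-y')}{\theta}+\frac{(u'-u'')(y'-y'')}{1-\theta}.
\end{multline*}
Hence $d(x,x'')^2\le d(x,x')^2/\theta+d(x',x'')^2/(1-\theta)$. The infimum of the right side over $\theta$ is $(d(x,x')+d(x',x''))^2$.
\end{proof}

\begin{lem}\label{lem.sample}
Apply the input $\rho t$, with $\rho\ne0$, from rest. Let $\hat x,\hat u,\hat y$ be the state, input and output at a time $\hat t>0$. Then $\rho\hat y\ge0$. Along any trajectory from rest with continuous input, $V(t)=d(x(t),\hat x)^2$ satisfies
\[
\big[V(t)\big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\Big((u-\hat u)(y-\hat y)+2\sqrt{\rho\hat y\,V}\Big)dt .
\]
\end{lem}
\begin{proof}
Let $\tilde x,\tilde y$ be the response to $\rho t$ on $[0,\infty)$. Apply \eqref{eq.diss} to this trajectory and its delay by $\tau$. As $\tilde y$ is continuous and $\tilde y(0)=0$,
\begin{align*}
d\big(\tilde x(\hat t+\tau),\hat x\big)^2&\le\rho\tau\int_{\hat t}^{\hat t+\tau}\!\tilde y\,ds+\rho\int_0^\tau(s-\tau)\tilde y\,ds\\
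&=\rho\hat y\,\tau^2+o(\tau^2).
\end{align*}
In particular $\rho\hat y\ge0$. Again by \eqref{eq.diss},
\begin{multline*}
d\big(x(t+\tau),\tilde x(\hat t+\tau)\big)^2\\\le V(t)+\tau(u(t)-\hat u)(y(t)-\hat y)+o(\tau).
\end{multline*}
By the triangle inequality, $\sqrt{V(t+\tau)}$ is at most the sum of these two distances. Squaring shows that the upper right Dini derivative of $V$ is at most the stated integrand. Finally, $V$ is continuous, because $d(x(t),x(t-\tau))^2\le\int_0^t\Delta_\tau u\,\Delta_\tau y\,ds$ tends to zero with $\tau$, locally uniformly in $t$. The differential inequality can therefore be integrated.
\end{proof}

Thus the agent is passive with respect to $(\hat u,\hat y)$ up to a leak whose rate is measured, even though $(\hat u,\hat y)$ need not be a steady state.

\subsection{Data-Driven Certification of Gains}
Algorithm~\ref{alg} collects two such samples per agent and runs the network once. In its notation, put
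\[
\Lambda=\sqrt W+\sqrt{\hat W}+2H\sqrt{D(1/2)} .
\]
For $0<\tau\le1/2$ and $\tau_j=2^{-j}\tau$, define
\begin{align}
\delta(\tau)&=2\Lambda\Big(\frac{\sqrt{D(\tau)}}{\tau}+\sqrt{n\rho g}\Big),\nonumber\\
B(\tau)&=\frac{4U}{\alpha\sqrt{\lambda_2}}\Big(1+\frac{\delta(\tau)}{gU_0}\Big)+\sum_{j\ge1}\sqrt{\frac{D(\tau_j)}{4\alpha\tau_j}} .\label{eq.cert}
\end{align}

\begin{algorithm}
\caption{Certifying a Gain $\alpha$ on $[1,H]$}\label{alg}
\small
Set $g=2\|p\|_\infty$ and choose a slope $\rho>0$\;
\For{each isolated agent $i$ and each sign}{
Apply $u_i=\pm\rho t$ until $y_i=p_i\pm g$\;
Record the final value $a_i^\pm$ of $|u_i|$ and the work $\int u_iy_i\,dt$\;}
Let $\hat W$ be the sum of the $2n$ works\;
Set $U=\sum_i(a_i^++a_i^-)$ and $U_0=\min\{\sum_ia_i^+,\sum_ia_i^-\}$\;
Run the network \eqref{eq.loop} on $[0,1]$\;
Record $W=\max_{t\le1}\int_0^tu^Ty\,ds$ and $D(\tau)=\int_0^1\Delta_\tau u^T\Delta_\tau y\,dt$\;
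\textbf{return} $\inf_{0<\tau\le1/2}B(\tau)$\;
\end{algorithm}

\begin{thm}\label{thm.cert}
Let Assumption~\ref{as.inc} hold, with either start. Suppose that all isolated experiments in Algorithm~\ref{alg} end by time $1$ and that $\alpha\ge4U/(g\lambda_2)$. Then $\|e(t)\|\le B(\tau)$ for all $t\in[1,H]$ and $\tau\in(0,1/2]$.
\end{thm}

The proof uses two lemmas. The first limits how fast the network can move after the trial has ended. For stacked states we write $\mathbf d(x,x')^2=\sum_id_i(x_i,x_i')^2$, which again defines a pseudometric. Let $\hat x^\pm$ stack the final states of the isolated experiments.

\begin{lem}\label{lem.shift}
For $t\ge1$ and $0<\tau\le1/2$,
\begin{equation}\label{eq.shift}
\mathbf d\big(x(t),x(t-\tau)\big)^2+\alpha\int_1^t\|\Delta_\tau e\|^2ds\le D(\tau).
\end{equation}
Moreover, $\mathbf d(x(t),\hat x^\pm)\le\Lambda$ for $1\le t\le H+1/2$.
\end{lem}
\begin{proof}
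Apply \eqref{eq.diss} on $[0,t]$ to the network trajectory and its delay. After time $1$ both have $r=1$, so $\Delta_\tau u^T\Delta_\tau y=-\alpha\|\Delta_\tau e\|^2$. This gives \eqref{eq.shift}.

Comparison with the resting trajectory gives $\mathbf d(\hat x^\pm,x^0)^2\le\hat W$, and $\mathbf d(x(t'),x^0)^2\le W$ for $t'\le1$. Every $t\in[1,H+1/2]$ is reached from some $t'\in[1/2,1)$ in at most $2H$ steps of length $1/2$. By \eqref{eq.shift}, each step covers a distance of at most $\sqrt{D(1/2)}$.
\end{proof}

\begin{lem}\label{lem.window}
Under the hypotheses of Theorem~\ref{thm.cert}, let $t\in[1,H]$. The average of $e$ over $[t,t+\tau]$ has norm at most the first term of \eqref{eq.cert}.
\end{lem}
\begin{proof}
Write $\langle\cdot\rangle$ for this average. Put $z=y-p$, $J=\langle u\rangle$, $Z=\langle z\rangle$, $\delta=\delta(\tau)$ and $V_i^\pm=d_i(x_i,\hat x_i^\pm)^2$. The triangle inequality gives
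\[
V_i^\pm(t+\tau)-V_i^\pm(t)\ge-2\sqrt{V_i^\pm(t)}\;d_i\big(x_i(t+\tau),x_i(t)\big).
\]
We apply Lemma~\ref{lem.sample} with $(\hat u,\hat y)=(\pm a_i^\pm,p_i\pm g)$ and expand the product $(u_i\mp a_i^\pm)(z_i\mp g)$. This yields
\begin{equation}\label{eq.pm}
\pm gJ_i\pm a_i^\pm Z_i\le\langle u_iz_i\rangle+ga_i^\pm+\delta_i^\pm,
\end{equation}
where
\begin{multline*}
\delta_i^\pm=\frac2\tau\sqrt{V_i^\pm(t)}\;d_i\big(x_i(t+\tau),x_i(t)\big)\\+2\sqrt{\rho(g\pm p_i)}\,\Big\langle\sqrt{V_i^\pm}\Big\rangle\ge0 .
\end{multline*}
By Cauchy--Schwarz, Lemma~\ref{lem.shift} and $\sum_ip_i=0$, we have $\sum_i\delta_i^\pm\le\delta$ for each sign. Since $u=-\alpha Lz$, we also have $\sum_i\langle u_iz_i\rangle\le0$, $\sum_iJ_i=0$ and $J=-\alpha LZ$.

Summing \eqref{eq.pm} over $i$ with a fixed sign shows that $\min_iZ_i\le g+\delta/U_0$ and $\max_iZ_i\ge-g-\delta/U_0$. Any two entries of $Z$ differ by at most $2\|J\|/(\alpha\lambda_2)$. Therefore
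\[
\|Z\|_\infty\le g+\frac{\delta}{U_0}+\frac{2\|J\|}{\alpha\lambda_2}.
\]
Now sum \eqref{eq.pm} again, choosing for each $i$ the sign of $J_i$. Using $U\ge2U_0$ and the lower bound on $\alpha$, we get
\begin{align*}
g\|J\|&\le2\delta+U(g+\|Z\|_\infty)\\
&\le2gU+2\delta U/U_0+\tfrac g2\|J\| .
\end{align*}
Thus $\|J\|\le4U(1+\delta/(gU_0))$. Finally, $J=-\alpha\E\langle e\rangle$ and $\langle e\rangle$ lies in the image of $\E^T$, so $\|\langle e\rangle\|\le\|J\|/(\alpha\sqrt{\lambda_2})$.
\end{proof}

It remains to pass from averages to values.

\begin{proof}[Proof of Theorem~\ref{thm.cert}]
Let $A_j$ be the average of $e$ over $[t,t+\tau_j]$, for $j\ge0$. Then $A_j\to e(t)$, and
\[
A_{j-1}-A_j=\frac1{2\tau_j}\int_{t+\tau_j}^{t+2\tau_j}\Delta_{\tau_j}e\,ds .
\]
By Cauchy--Schwarz and \eqref{eq.shift}, this has norm at most $\sqrt{D(\tau_j)/(4\alpha\tau_j)}$. Sum over $j\ge1$ and bound $A_0$ by Lemma~\ref{lem.window}.
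\end{proof}

\begin{rem}
The certificate uses no steady-state data. Apart from Assumption~\ref{as.inc} and well-posedness, its hypotheses are checked by the experiments themselves. If an output misses its level by time $1$, the experiments can be repeated with a larger slope.
\end{rem}

\section{Lower Bounds: Vehicles with Hidden Dynamics}\label{sec.lower}
We prove one lower bound for each term in Theorem~\ref{thm.main}.

\begin{prop}\label{prop.tether}
For $H_0\le H\le\alpha$, both $\Es(\alpha,H)$ and $\Er(\alpha,H)$ are at least $cH/\alpha$.
\end{prop}

\begin{prop}\label{prop.echo}
For $\alpha\ge\alpha_0$ and $2\le H\le\alpha$, we have $\Es(\alpha,H)\ge c\log H/\sqrt\alpha$.
\end{prop}

Both proofs modify only vehicles $1$ and $2$. Part of the energy that appears to be lost to drag is stored in a hidden mechanism, which exerts no force during an allowed experiment.

\subsection{Building Twins}
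Put $s_1=1$ and $s_2=-1$. For $i=1,2$, let $\omega_i=s_iy_i$ and $G_i(\omega)=s_iF_i(s_i\omega)$, and define
\[
\sigma_i(\omega)=\min\Big\{\frac{G_i(\omega)_+}{G_i(c_1)},1\Big\},\qquad\gamma=\frac1{20\sqrt nR}.
\]
Then $\sigma_i$ takes values in $[0,1]$ and equals $1$ for $\omega\ge c_1$. Its increments are bounded both by $C|\Delta G_i|$ and by $C|\Delta\omega|$. Hence there is a constant $\kappa>0$ with
\begin{equation}\label{eq.kappa}
\Delta G_i\,\Delta\omega\ge\kappa(\Delta\sigma_i)^2,\qquad i=1,2 .
\end{equation}

A \emph{mechanism} is a finite-dimensional system with state $\eta$, inputs $(\sigma,v)$ and output $\varphi$, whose defining maps are globally Lipschitz and vanish at the origin. Dropping the index $i$, we attach it to a vehicle by
\begin{equation}\label{eq.twin}
\begin{gathered}
\dot\omega=-G(\omega)+su-\varphi,\qquad\dot w=\mu\varphi,\\
\sigma=\sigma(\omega),\qquad v=\omega-w,\qquad y=s\omega .
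\end{gathered}
\end{equation}
The rest state is the origin.

\begin{lem}\label{lem.twin}
Suppose that a mechanism has the following properties.
\begin{itemize}
\item[a)] A positive definite quadratic form $S$ satisfies $\frac d{dt}S(\Delta\eta)\le\Delta\varphi\,\Delta v+\kappa(\Delta\sigma)^2$.
\item[b)] If $\eta(0)=0$, $\sigma=\sigma(\omega)$ and $v=\omega$, where $|\omega|\le R$ on $[0,t]$ and $t\le1$, then $\varphi=0$ on $[0,t]$.
\item[c)] For each constant $\sigma\in[0,1]$, some constant $v$ gives an equilibrium with $\varphi=0$.
\end{itemize}
Then \eqref{eq.twin} is an incrementally passive twin for every $\mu>0$.
\end{lem}
\begin{proof}
By a) and \eqref{eq.kappa}, the derivative of
\[
\tfrac12(\Delta\omega)^2+\tfrac1{2\mu}(\Delta w)^2+S(\Delta\eta)
\]
is at most $\Delta u\,\Delta y$. This gives incremental passivity and passivity with respect to every equilibrium. Comparison with rest gives global existence, both in open loop and, by \eqref{eq.basic}, in the network.

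Every equilibrium has $\varphi=0$, and hence $u=F(y)$. By c), a suitable $w$ realizes every such pair. The steady-state relation is thus the graph of $F$, which is maximally monotone. Finally, b) and uniqueness of solutions show that \eqref{eq.twin} reproduces the vehicle in every allowed experiment, with $w\equiv0$.
\end{proof}

Network trajectories on $[0,H]$ depend continuously on $\mu\ge0$. Since $\Es$ and $\Er$ are suprema, it suffices to bound the error from below for $\mu=0$. We therefore take $w\equiv0$ and $v=\omega$ when analyzing the network, and write $\epsilon=\max_{[1,H]}\|e\|$. The storage inequality above then holds without the term in $w$.

\subsection{A Slowly Loaded Spring}
\begin{proof}[Proof of Proposition~\ref{prop.tether}]
Let $\beta=\gamma c_1$, and consider the mechanism with scalar state $q$ given by
\begin{gather*}
\dot q=\sigma-\beta(q-\ell),\qquad\varphi=4\beta\kappa\gamma\,\ell,\\
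\ell=(q-Q)_+,\qquad Q=\big(\sigma-\gamma(v-2c_1)\big)/\beta .
\end{gather*}
Put $\check q=q-\ell=\min\{q,Q\}$. As $Q-\check q=(Q-q)_+$, we have $\Delta\ell\,\Delta(Q-\check q)\le0$. Consequently,
\begin{multline*}
\Delta q\,\Delta\dot q-\gamma\,\Delta\ell\,\Delta v\\
=\Delta\check q\,(\Delta\sigma-\beta\Delta\check q)+\beta\,\Delta\ell\,\Delta(Q-\check q)\le\frac{(\Delta\sigma)^2}{4\beta}.
\end{multline*}
This is property a), with $S(q)=2\beta\kappa q^2$.

For b), note that $\beta Q\ge\gamma c_1=\beta$ when $\omega\le c_1$, and $\beta Q\ge1-\gamma R\ge\beta$ when $c_1\le\omega\le R$. So $Q\ge1$. The solution of $\dot q=\sigma-\beta q$ stays in $[0,1]$ up to time $1$, and hence $\ell=0$. For c), take $q=\sigma/\beta$ and $v=0$.

Now attach this mechanism to both vehicles. If $\epsilon>P/(2\sqrt n)$, we are done because $H\le\alpha$. Otherwise \eqref{eq.basic} gives $\omega_1+\omega_2\ge P/2$ on $[1,H]$. Since $\check q\le Q$, we have $\dot q_i\ge\gamma(\omega_i-2c_1)$. Also $q_i(1)\ge0$, because up to time $1$ the network follows the vehicles, by Lemma~\ref{lem.nominal}(i). As $c_1\le P/16$,
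\[
q_1(H)+q_2(H)\ge\gamma P(H-1)/4 .
\]
The stored energy at time $H$ is therefore at least $c(H-1)^2$. It is at most $\int_0^Hu^Ty\,dt$. The part of this integral over $[0,1]$ is at most $C$ by Lemma~\ref{lem.nominal}, and afterwards $u^Ty=-\alpha\|e\|^2-\alpha e^T\zeta^\star\le\alpha\epsilon\|\zeta^\star\|$. Thus $c(H-1)^2\le C+C\alpha\epsilon H$, which proves the claim for $H\ge H_0$.
\end{proof}

\subsection{An Echo of the Start}
The second mechanism has a slow timer that closes a clutch late in the mission. A filter remembers the sharp initial transient and replays it just as the clutch closes.

\begin{proof}[Proof of Proposition~\ref{prop.echo}]
Assume $\alpha\ge\max\{8N,400\}$, and set
\[
a=N/\alpha,\quad t_0=3H/4,\quad t_1=t_0+Ha,\quad t_2=t_1+a .
\]
Then $a\le1/8$ and $1<t_0<t_2\le H$.

\emph{Step 1: The filter.} Define
\[
k(t)=\frac1{4(t_1-t)}\quad\text{for }a\le|t-t_1|\le Ha,
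\]
and $k(t)=0$ otherwise. This kernel vanishes before $t_0$ and has $L^1$ norm $\frac12\log H$. At frequency $\Omega$, its Fourier transform has modulus
\[
\frac12\Big|\int_a^{Ha}\frac{\sin\Omega s}{s}\,ds\Big|<0.93,
\]
because the sine integral takes values in $[0,1.86)$ on $[0,\infty)$.

Finite linear combinations of the functions $\exp(-jt)$, $j=1,2,\dots$, are dense in $L^1(0,\infty)$. Choose one, $\tilde k$, with $\|\tilde k-k\|_{L^1}\le\alpha^{-1/2}\le0.05$. Then $b=\tilde k*\sigma$ is the output of a stable finite-dimensional linear filter with $\mathcal H_\infty$ norm less than $1$. By the bounded real lemma \cite{Zhou1996}, such a filter, with state $\xi$, has a positive definite quadratic storage $S_f$ satisfying $\frac d{dt}S_f(\Delta\xi)\le(\Delta\sigma)^2-(\Delta b)^2$. For inputs $\sigma$ with values in $[0,1]$,
\begin{equation}\label{eq.b}
|b|\le\alpha^{-1/2}\ \text{ on }[0,t_0],\qquad|b|\le\sqrt\alpha\ \text{ always},
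\end{equation}
where the second bound uses $H\le\alpha$.

\emph{Step 2: The mechanism.} Add a scalar state $z$, and set
\begin{gather*}
H\dot z=-z+\sigma-\chi,\qquad\varphi=2\kappa\gamma\chi,\\
\chi=\big(\alpha(z+\gamma v-\theta)+\sqrt\alpha\,b\big)_+ .
\end{gather*}
The threshold $\theta>0$ is chosen in Step 3. The positive part satisfies $(\Delta x_+)^2\le\Delta x_+\,\Delta x$, so
\[
-\Delta\chi\,\Delta(z+\gamma v)\le-\frac{(\Delta\chi)^2}\alpha+\frac{\Delta\chi\,\Delta b}{\sqrt\alpha}\le\frac{(\Delta b)^2}4 .
\]
Together with $\Delta z(\Delta\sigma-\Delta z)\le(\Delta\sigma)^2/4$, this gives property a) for $S=\kappa Hz^2+\frac\kappa2S_f(\xi)$. For c), put the filter at equilibrium, set $z=\sigma$, and take $v$ sufficiently negative.

\emph{Step 3: The threshold.} Let $\omega_i^\circ$ be the trajectory of the unmodified network. Let $z_i^\circ$ solve $H\dot z=-z+\sigma_i(\omega_i^\circ)$ from zero. Define
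\[
\Psi_i=z_i^\circ+\gamma\omega_i^\circ,\qquad\theta_i=\Psi_i(t_0)+1/\alpha .
\]
By Lemma~\ref{lem.nominal}(iv), $\omega_i^\circ\ge c_1$ and $\sigma_i(\omega_i^\circ)=1$ for $t\ge a$. Thus $\Psi_i(t_0)\ge1-\exp(-11/16)>0.49$.

Every solution of $H\dot z=-z+\sigma$ from zero, with $\sigma\le1$, satisfies $z(t)\le1-\exp(-t/H)$. For $t\le H/2$ and $|\omega|\le R$, this gives
\begin{equation}\label{eq.early}
z+\gamma\omega\le0.40+0.05<\Psi_i(t_0).
\end{equation}
As $H\ge2$, \eqref{eq.b} and \eqref{eq.early} show that $\chi=0$ in every allowed experiment. This is property b).

On $[H/2,t_0]$, Lemma~\ref{lem.nominal}(iii) gives
\[
\dot\Psi_i\ge\frac{\exp(-3/4)}H-\frac1{10H}>0 .
\]
Combined with \eqref{eq.early}, this shows that $\Psi_i\le\Psi_i(t_0)$ on $[0,t_0]$. By \eqref{eq.b} and uniqueness of solutions, the modified network has $\chi_1=\chi_2=0$ and follows the unmodified one up to time $t_0$.

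For $t\in[t_1,t_2]$ and $s\in[a,Ha]$, the time $t-t_1+s$ lies in $[a,t_0]$, where $\sigma_i=1$. The negative part of $k$ does not yet contribute to the convolution. Hence
\begin{equation}\label{eq.peak}
b_i(t)\ge\int_a^{Ha}\frac{ds}{4s}-\frac1{\sqrt\alpha}=\frac{\log H}4-\frac1{\sqrt\alpha}\quad\text{on }[t_1,t_2].
\end{equation}

\emph{Step 4: A small error limits the clutch forces.} We may assume $\epsilon\le1$, since $\log H\le\sqrt\alpha$. On $[t_0,t_2]$, all outputs then lie within a constant of their mean, and
\[
n\dot{\bar y}=-\textstyle\sum_iF_i(y_i)-\varphi_1+\varphi_2 .
\]
We always have $z_i\le1$. By \eqref{eq.b}, $\chi_i=0$ whenever $\omega_i\le-2/\gamma$. So $\bar y$ decreases if all outputs exceed $2/\gamma$, and increases if all are below $-2/\gamma$. It follows that $\|y\|\le C$ on $[t_0,t_2]$.

Next, integrate the identity
\begin{multline*}
2\kappa\gamma(\chi_1+\chi_2)\\=u_1-u_2-F_1(y_1)+F_2(y_2)-\tfrac d{dt}(y_1-y_2)
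\end{multline*}
over an interval $I\subseteq[t_0,t_2]$ of length at least $1/\alpha$. Using $|u_i|\le\sqrt n\alpha\epsilon$ and \eqref{eq.basic}, we obtain
\begin{equation}\label{eq.force}
\frac1{|I|}\int_I(\chi_1+\chi_2)\,dt\le C(1+\alpha\epsilon).
\end{equation}

\emph{Step 5: The echo makes the clutch forces large.} We have $H\dot z_i\ge-1-\chi_i$ and $t_2-t_0\le2NH/\alpha$. By \eqref{eq.force} with $I=[t_0,t_2]$, the sum $z_1+z_2$ falls below its value at $t_0$ by at most $C(1+\alpha\epsilon)/\alpha$ on this interval. By \eqref{eq.basic}, $\omega_1+\omega_2$ changes by at most $2\sqrt n\epsilon$. The choice of $\theta_i$ therefore gives
\[
\alpha\sum_{i=1}^2(z_i+\gamma\omega_i-\theta_i)\ge-C(1+\alpha\epsilon)\quad\text{on }[t_0,t_2].
\]
With \eqref{eq.peak}, we get $\chi_1+\chi_2\ge\frac12\sqrt\alpha\log H-C(1+\alpha\epsilon)$ on $[t_1,t_2]$. Comparing this with \eqref{eq.force} for $I=[t_1,t_2]$ yields
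\[
\sqrt\alpha\log H\le C(1+\alpha\epsilon).
\]
Since $\log H\ge\log2$, the claim follows for $\alpha\ge\alpha_0$.
\end{proof}

\section{Case Study: Velocity Coordination\\ under Unknown Drag}\label{sec.case}
The example of \cite[Section~VI]{Sharf2022} has vehicles $\dot x_i=-f_i(x_i)+w_i+u_i$ on a cycle, with quadratic drag $f_i$ and constant external forces $w_i$. Their rest states are the terminal velocities $x_i^0=f_i^{-1}(w_i)$. Setting $y_i=x_i-x_i^0$ and $F_i(y)=f_i(y+x_i^0)-w_i$ gives the form \eqref{eq.vehicle}. Velocity consensus corresponds to $\zeta^\star=-\E^Tx^0$, which is nonzero unless all terminal velocities agree. Theorem~\ref{thm.main} thus covers this example when it starts from rest. We finish its proof by evaluating the certificate, for general $F_i$.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The lower bounds follow from Propositions~\ref{prop.tether} and~\ref{prop.echo}. For the step start with $H<H_0$, the term $H/\alpha$ is at most $C\log H/\sqrt\alpha$, so Proposition~\ref{prop.echo} suffices.

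For the upper bounds, fix
\[
\rho=2R+2\max_i\max\{F_i(R),-F_i(-R)\}.
\]
Under the input $\rho t$, the output is nonnegative and satisfies $\dot y_i\ge\rho t-F_i(R)$ while it is below $R$. It thus reaches $p_i+g\le R$ by time $1$. The negative slope is symmetric. By Lemma~\ref{lem.nominal}(i), the trial run also stays in $[-R,R]$. All networks of twins therefore give Algorithm~\ref{alg} the same data as the vehicles. The numbers $U$, $U_0$ and $\hat W$ do not depend on $\alpha$ or $H$, so Theorem~\ref{thm.cert} applies for $\alpha\ge\alpha_0$.

Substituting $u=\dot y+F(y)$ gives $W\le C$ and
\[
D(\tau)\le\tfrac12\|\Delta_\tau y(1)\|^2+C\int_0^1\|\Delta_\tau y\|^2dt .
\]
By Lemma~\ref{lem.nominal}(ii), the first term is at most $C\tau^2$. The integral is at most $\tau^2\int_0^1\|\dot y\|^2dt$. As $y$ is bounded, it is also at most $C\tau\int_0^1\|\dot y\|\,dt$. Using Lemma~\ref{lem.nominal}(ii) again,
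\[
D(\tau)\le\begin{cases}C\min\{\tau,\alpha\tau^2\}&\text{for the step start},\\ C\tau^2&\text{for the ramp start}.\end{cases}
\]
In both cases $\Lambda\le CH$.

For the ramp start, $B(\tau)\le CH/\alpha+C\sqrt{\tau/\alpha}$, and we let $\tau\to0$. For the step start, take $\tau=\min\{H^2/\alpha,1/2\}$. The first term of \eqref{eq.cert} is at most
\[
\frac{CH}{\alpha\sqrt\tau}\le C\Big(\frac H\alpha+\frac1{\sqrt\alpha}\Big).
\]
Since $\alpha\tau\le H^2$, the sum in \eqref{eq.cert} is at most
\[
\frac C{\sqrt\alpha}\sum_{j\ge1}\min\{1,2^{-j/2}H\}\le\frac{C\log H}{\sqrt\alpha}.\qedhere
\]
\end{proof}

\begin{rem}
The term $\log H/\sqrt\alpha$ concerns the peak error. By Lemma~\ref{lem.window}, averages of $e$ over windows of length $1/2$ are $O(H/\alpha)$ for either start. The lower bounds are also consistent with \cite{Sharf2022}, whose guarantee concerns the limit, since twins have the same steady-state outputs as the vehicles.
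\end{rem}

\section{Conclusions and Future Work}
We determined, up to constants, the formation error that unit-time experiments of bounded range can certify for vehicles started from rest, when the designer knows only their steady-state relations and that they are incrementally passive. For the proportional controller of \cite{Sharf2022}, a gain of order $\varepsilon^{-2}$ is necessary and sufficient at each fixed horizon $H\ge2$. Ramping up the reference reduces this to order $\varepsilon^{-1}$. With either start, the gain must grow linearly with $H$ for long missions.

The twins of Proposition~\ref{prop.echo} depend on $\alpha$ and $H$, and we have not bounded their order. It remains open how the answer changes when the order is known or the test range is unbounded. Measurement noise and the dependence of the constants on the graph are also left for future work.

\begin{thebibliography}{18}
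\bibitem{Montenbruck2015} J.~M. Montenbruck, M.~B\"urger, and F.~Allg\"ower, ``Practical synchronization with diffusive couplings,'' \emph{Automatica}, vol.~53, pp.~235--243, 2015.

\bibitem{Kim2016} J.~Kim, J.~Yang, H.~Shim, J.~Kim, and J.~H. Seo, ``Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents,'' \emph{IEEE Trans. Automat. Control}, vol.~61, no.~10, pp.~3096--3102, 2016.

\bibitem{Ardelean2026} A.~Ardelean, G.~Casadei, and P.~Frasca, ``Scalable practical synchronization of heterogeneous linear systems,'' arXiv:2611.12423, 2026.

\bibitem{Arcak2007} M.~Arcak, ``Passivity as a design tool for group coordination,'' \emph{IEEE Trans. Automat. Control}, vol.~52, no.~8, pp.~1380--1390, 2007.

\bibitem{Burger2014} M.~B\"urger, D.~Zelazo, and F.~Allg\"ower, ``Duality and network theory in passivity-based cooperative control,'' \emph{Automatica}, vol.~50, no.~8, pp.~2051--2061, 2014.

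\bibitem{Sharf2022} M.~Sharf, A.~Koch, D.~Zelazo, and F.~Allg\"ower, ``Model-free practical cooperative control for diffusively coupled systems,'' \emph{IEEE Trans. Automat. Control}, vol.~67, no.~2, 2022; arXiv:1906.05204.

\bibitem{Romer2019} A.~Romer, J.~Berberich, J.~K\"ohler, and F.~Allg\"ower, ``One-shot verification of dissipativity properties from input-output data,'' \emph{IEEE Control Systems Letters}, vol.~3, pp.~709--714, 2019.

\bibitem{Koch2022} A.~Koch, J.~Berberich, and F.~Allg\"ower, ``Provably robust verification of dissipativity properties from data,'' \emph{IEEE Trans. Automat. Control}, vol.~67, no.~8, 2022.

\bibitem{Martin2023} T.~Martin, T.~B. Sch\"on, and F.~Allg\"ower, ``Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey,'' \emph{Annual Reviews in Control}, vol.~56, 2023.

\bibitem{Regulation2025} ``Data-driven nonlinear output regulation via data-enforced incremental passivity,'' arXiv:2506.06079, 2025.

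\bibitem{Lee2023} J.~G. Lee, T.~Berger, S.~Trenn, and H.~Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one,'' \emph{Automatica}, vol.~156, 2023; arXiv:2110.05330.

\bibitem{vanWaarde2020} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Automat. Control}, vol.~65, no.~11, 2020.

\bibitem{Willems1972} J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{Forni2013} F.~Forni, R.~Sepulchre, and A.~van der Schaft, ``On differential passivity of physical systems,'' in \emph{Proc. 52nd IEEE Conf. on Decision and Control}, 2013; arXiv:1309.2558.

\bibitem{Brezis1973} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

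\bibitem{Pavlov2008} A.~Pavlov and L.~Marconi, ``Incremental passivity and output regulation,'' \emph{Systems \& Control Letters}, vol.~57, no.~5, pp.~400--409, 2008.

\bibitem{Sepulchre2022} R.~Sepulchre, T.~Chaffey, and F.~Forni, ``On the incremental form of dissipativity,'' arXiv:2208.04879, 2022.

\bibitem{Zhou1996} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}

\appendix[Proving Lemma~\ref{lem.nominal}]
\begin{proof}
Put $z=y-rp$. Then $u=-\alpha Lz$, $z(0)=-r(0)p$, and
\[
\dot z=-\alpha Lz-F(y)-\dot rp .
\]

i) The function $\max_iz_i-r\|p\|_\infty$ is initially nonpositive. If it is positive, every maximizing index has $(Lz)_i\ge0$ and $y_i>0$, so $\dot z_i\le\dot r\|p\|_\infty$. The function is therefore nonincreasing wherever it is positive, and so it never becomes positive. The same argument applies to $-z$. Hence $\|z\|_\infty\le\|p\|_\infty$, which gives i).

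ii) By i), the forcing term $F(y)+\dot rp$ is bounded independently of $\alpha$. We have $\|\alpha L\exp(-\alpha Lt)\|\le\alpha\lambda_n\exp(-\alpha\lambda_2t)$, so variation of constants gives
\[
\|u(t)\|\le\alpha\lambda_n\exp(-\alpha\lambda_2t)\|z(0)\|+C .
\]
The claim follows from $\dot y=u-F(y)$, noting that $z(0)=0$ for the ramp start.

iii) For the step start, the network is the gradient flow of the strictly convex coercive function
\[
\Phi(y)=\sum_i\int_0^{y_i}F_i(s)\,ds+\frac\alpha2\|\E^T(y-p)\|^2 .
\]
It converges to the minimizer $y^\infty$, and $\|y^\infty\|\le\sqrt nR$ by i). The bound $\|\dot y(t)\|\le\|y(0)-y^\infty\|/t$ is classical \cite{Brezis1973}. To verify it, note that $\|\dot y\|$ is nonincreasing because the flow is nonexpansive. Differentiation and convexity then show that
\[
t^2\|\dot y\|^2+2t\big(\Phi(y)-\Phi(y^\infty)\big)+\|y-y^\infty\|^2
\]
is nonincreasing.

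iv) Choose $c_1\in(0,P/16]$ so small that $3c_1<\min\{p_1,-p_2\}$ and
\begin{align*}
F_2(3c_1-P)+\textstyle\sum_{i\ne2}F_i(3c_1)&<0,\\
F_1(P-3c_1)+\textstyle\sum_{i\ne1}F_i(-3c_1)&>0 .
\end{align*}
This is possible by continuity, since $F_2(-P)<0<F_1(P)$. We have $|y_i-p_i-\bar y|\le\|u\|/(\alpha\lambda_2)$. By ii), we can choose $N\ge1$ and $\alpha_0$ so that this is at most $c_1$ for all $t\ge N/\alpha$ and $\alpha\ge\alpha_0$.

The quantity $n\dot{\bar y}=-\sum_iF_i(y_i)$ is bounded by i). After enlarging $\alpha_0$, we thus have $|\bar y(N/\alpha)|\le c_1$, so $p_1+\bar y>2c_1$ at time $N/\alpha$. At any later time with $p_1+\bar y\le2c_1$, all outputs are at most $3c_1$ and $y_2\le3c_1-P$. The first displayed inequality then gives $\dot{\bar y}>0$. Hence $p_1+\bar y\ge2c_1$ for all $t\ge N/\alpha$, and so $y_1\ge c_1$. The bound on $y_2$ follows in the same way from the second inequality.
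\end{proof}

\end{document}
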